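# Asymptotically Efficient Adaptive Strategies in Stochastic Games: Certainty Equivalence without Recurrence Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a decision maker (player 1) who plays an unknown finite zero-sum stochastic game against an informed opponent, with states, actions and rewards observed. His loss is the worst-case shortfall of his total reward from the value, over at most $n$ stages, with the duration chosen by the opponent. When the value does not depend on the initial state, a player who knows the game has a loss of order $n^\alpha$, for some rational $\alpha\in[0,1)$ determined by the game.

We construct a single Certainty Equivalence strategy, which knows nothing about rewards or transitions, whose loss in every such game is $O(n^\alpha(\omega_n\log n)^{1-\alpha})$. Here $\omega_n$ is any prescribed sequence tending to infinity. Thus ignorance never changes the exponent. The class $\alpha=0$ includes all matrix games, all episodic Markov games and all games of finite diameter. On this class the loss is $O(\omega_n\log n)$, and no strategy attains $O(\log n)$ on the whole class. For semialgebraic families with known supports, in which the value may depend on the state, we give a necessary and sufficient condition for sublinear loss.

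## 1 Introduction

This paper is concerned with the cost of not knowing a dynamic game. Player 1 controls a finite-state system jointly with an opponent, player 2. The opponent knows the law of the system, while player 1 must infer it during play. We ask how far his total reward must fall behind the value of the game, and how this compares with the shortfall of a player who is told the law in advance.

Shimkin and Shwartz [18, 19] posed this question for a repeated matrix game taken from a known finite list. They showed that Certainty Equivalence with a value-biased Maximum Likelihood Estimator keeps the loss to $O(\log n)$, and then found the best coefficient. Among the directions they proposed were larger parameter sets and stochastic games. We take up both. The model consists of:

(a) a finite state set $S$;

(b) finite action sets $\mathcal I$ and $\mathcal J$ for players 1 and 2;

(c) a finite reward set $\mathcal A\subset[0,1]$;

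(d) a parameter $\theta$, which gives the joint law of the reward and the next state for each state and pair of actions.

Player 1 knows only (a)–(c). The parameter is arbitrary, and no ergodicity, diameter or non-degeneracy assumption is made.

Consider first the games whose long-run value is the same at all states. Here no mistake is fatal, although recovery may take very long. In contrast to repeated games, even an informed player may have an unbounded loss. Its order is $n^{\alpha(\theta)}$ for a rational $\alpha(\theta)<1$, and exponents such as $1/3$, below the statistical rate $1/2$, do occur. Our main result, Theorem 4.1, gives one strategy whose loss is

$$O\big(n^{\alpha(\theta)}(\omega_n\log n)^{1-\alpha(\theta)}\big)\qquad\text{for every }\theta,$$

where $\omega_n\to\infty$ as slowly as we wish. Proposition 4.1 shows that $\omega_n$ cannot be omitted.

When the value depends on the state, an experiment may do irreversible harm, so some prior knowledge is needed. Theorem 6.1 shows, for semialgebraic families with known supports, that sublinear loss is attainable exactly when an *informed* player can secure the value using only actions that preserve the value under all the candidate models.

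The closest earlier results are as follows. For unknown matrix games, a loss of order $\sqrt n$, up to logarithms, was obtained in [14]. Maiti, Jamieson and Ratliff [13] showed that the plug-in and upper-confidence strategies lose at least $\sqrt n$ on fixed $2\times2$ games, and gave a polylogarithmic strategy for that size. Zhang [24] recently obtained $O(\log^2 n)$ for every matrix game. For stochastic games against an arbitrary opponent, the bounds known to us are of order $\sqrt n$ or more, and they assume a finite diameter [8, 23] or periodic resets [21]. Logarithmic bounds are classical when player 2 is absent and the system is communicating [1, 9]. Theorem 4.1 improves the order in $n$ of all these two-player bounds, and it also covers games whose optimality equation has no solution. Its constants, unlike those of the $\sqrt n$ bounds, depend on $\theta$.

Why is a value bias not enough? With a continuum of parameters the estimation error at stage $t$ is of order $t^{-1/2}$, and player 2 can exploit it at every stage. We therefore bias the estimator towards the parameters under which player 1 has *lost the most so far*. This combines the value bias of [12, 18] with a term that reacts to the actions played. The loss then becomes the regret of an online linear problem over the parameter set, which we treat by the "be the leader" argument [10] with a predictable term [16]. Online corrections of the mixed action were used in [13]; here the correction is made to the parameter.

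The main difficulty is that this online problem is not convex, and that player 2 can make its coordinates known to very different accuracies. We partition the parameter set into manifolds on which biased least-squares estimates are stable *uniformly in the weights*. This is a nonlinear counterpart of a theorem of Stewart and Todd on scaled projections [20, 22]. The use of semialgebraic geometry in stochastic games originates with Bewley and Kohlberg [2].

Section 2 defines the model and computes the complete-information loss. Section 3 contains the geometric preliminaries. Section 4 presents the strategy and the main theorem, which is proved in Section 5. Section 6 treats state-dependent values, and Section 7 offers some closing comments.

**Notation.** $\mathcal P(\mathcal I)$ is the set of probability vectors on $\mathcal I$. For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm, and $\mathrm{sp}(h)=\max h-\min h$. Since losses may be negative, $O(\cdot)$ applied to a loss is an upper bound only.

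## 2 The Model

Let $K=S\times\mathcal I\times\mathcal J$, $\mathcal Z=\mathcal A\times S$ and $d=|K||\mathcal Z|$. A parameter $\theta$ assigns a law $\theta(k)\in\mathcal P(\mathcal Z)$ to each triple $k\in K$. The set of all parameters is $\Omega\subset\mathbb R^d$.

At stage $t$, in state $s_t$, the players choose $i_t$ and $j_t$ simultaneously. The pair $(a_t,s_{t+1})$ is then drawn from $\theta(k_t)$, where $k_t=(s_t,i_t,j_t)$. Both players observe everything, except that only player 2 knows $\theta$. Their behavioral strategies are denoted $\sigma$ and $\tau$.

Let $V_n(\theta,s)$ be the value of the $n$-stage total reward game. By [2], $V_n(\theta,s)/n$ and the normalized $\lambda$-discounted value converge to the same limit $v_\theta(s)$, as $n\to\infty$ and $\lambda\to0$. As in [18], the *worst-case loss* is

$$L_n^\sigma(\theta,s)=\sup_\tau E^{\sigma,\tau}_{\theta,s}\Big(nv_\theta(s)-\sum_{t=1}^n a_t\Big).\tag{2.1}$$

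For $h\in\mathbb R^S$ put $g_h(a,s')=a+h(s')$, and define

$$A^h_\theta(s,x,j)=\sum_i x_i\langle\theta(s,i,j),g_h\rangle,\qquad \Psi_\theta h(s)=\max_{x\in X(s)}\min_j A^h_\theta(s,x,j),\tag{2.2}$$

$$\gamma(\theta,h)=\min_s\{\Psi_\theta h(s)-h(s)\},\qquad v(\theta)=\sup_h\gamma(\theta,h)\in[0,1].\tag{2.3}$$

Normally $X(s)=\mathcal P(\mathcal I)$. For use in Section 6 we allow player 1 to be confined to given nonempty compact semialgebraic sets $X(s)$. Lemma 2.1, Section 3 and Theorem 4.1 are proved in that generality.

A *duration* is a random integer $T\ge0$ such that $\{T\ge t\}$ is determined by the history up to and including $s_t$. If player 1 always plays a maximizer in (2.2), then telescoping gives, for every bounded duration,

$$E\sum_{t=1}^T(\gamma(\theta,h)-a_t)\le \mathrm{sp}(h).\tag{2.4}$$

In the unconstrained game, $v(\theta)=\min_s v_\theta(s)$. One inequality follows from (2.4). The other follows from Shapley's equation for the discounted value $v^\lambda$, which reads

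$$\Psi_\theta h=h+v^\lambda\qquad\text{for }h=(1-\lambda)v^\lambda/\lambda.\tag{2.5}$$

We say that $\theta$ has *constant value* if $v_\theta(s)=v(\theta)$ for all $s$.

Our main criterion lets player 2 choose when the game ends. The *stopped loss* is

$$\bar L_n^\sigma(\theta)=\max_s\ \sup_{\tau,\;T\le n}E^{\sigma,\tau}_{\theta,s}\sum_{t=1}^T(v(\theta)-a_t).\tag{2.6}$$

In a game with constant value, player 2 can continue optimally after $T$ instead of stopping, so

$$0\le\bar L^\sigma_n(\theta)-\max_sL_n^\sigma(\theta,s)\le\max_{0\le m\le n}\max_s\{V_m(\theta,s)-mv(\theta)\}.\tag{2.7}$$

The two criteria thus coincide for repeated matrix games. They differ by a bounded amount whenever the optimality equation $\Psi_\theta h=h+v(\theta)$ has a solution.

We shall use the following standard facts about semialgebraic sets [3, 4].

**(S1)** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

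**(S2)** A semialgebraic function of one variable is continuous and monotone on each piece of a finite partition into points and intervals. If it is positive near $\infty$, or near $0^+$, then it is asymptotic there to a positive multiple of a rational power. In a semialgebraic family the number of pieces is bounded. Only finitely many powers occur, because the functions satisfy polynomial equations of bounded degree.

**(S3)** Given a semialgebraic function, its domain has a finite semialgebraic partition into cells on which the function is $C^2$. Each cell is a point, or the graph of a $C^2$ map over an open subset of a coordinate subspace.

**(S4)** A semialgebraic subset of $\mathbb R^e$ with empty interior is nowhere dense, has measure zero, and has dimension less than $e$.

For real $m\ge1$ define

$$\ell_m(\theta)=\min_h\big\{\mathrm{sp}(h)+m\,[v(\theta)-\gamma(\theta,h)]\big\}.\tag{2.8}$$

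The minimum exists, since we may normalize $\min h=0$ and the expression is then continuous and coercive. Fix a minimizer $h(\theta,m)$ with this normalization, semialgebraic in $(\theta,m)$. Let $x^*(\theta,m,s)$ be a maximizer in (2.2) for this $h$. This is our complete-information control law.

**Lemma 2.1**

*(i) For every $n\ge1$, $\ \ell_n(\theta)/(|S|+1)\le\inf_\sigma\bar L_n^\sigma(\theta)\le\ell_n(\theta)$.*

*(ii) There is a rational $\alpha(\theta)\in[0,1)$ such that $m^{-\alpha(\theta)}(1+\ell_m(\theta))$ has a finite positive limit. The function $\alpha$ takes finitely many values on $\Omega$, and its level sets are semialgebraic.*

**Proof:** (i) The upper bound follows from (2.4). For the lower bound put $U_0=0$ and
$$U_{m+1}=\max\{0,\ v(\theta)-\Psi_\theta(-U_m)\}.$$
By backward induction, player 2 can inflict an expected loss of at least $U_n(s)$ from state $s$, against any $\sigma$.

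Let $u=\max_sU_n(s)$. The vectors $U_m$ are nondecreasing in $m$, and their increments, summed over states and over $m<n$, total at most $|S|u$. Hence $|U_{m+1}-U_m|\le|S|u/n$ for some $m<n$. Then $h=-U_m$ has $\mathrm{sp}(h)\le u$ and $\gamma(\theta,h)\ge v(\theta)-|S|u/n$. Thus $\ell_n(\theta)\le(|S|+1)u$.

(ii) The function $\ell_m(\theta)$ is nonnegative and semialgebraic, and it is $o(m)$ by (2.3). Apply (S1) and (S2). □

In particular, $\alpha(\theta)=0$ whenever the supremum in (2.3) is attained. The next example shows that this may fail.

**Example 2.1** The states are $1,\dots,q$ and an absorbing state $\top$ which pays 1. At a state $r\le q$, player 1 waits or inspects, and player 2 complies or cheats.

- Cheating pays 0. It leads to $\top$ if inspected, and otherwise leaves the state unchanged.
- Under compliance, waiting pays 1 and leads to state 1.
- Under compliance, inspecting pays 1 and leads to $r+1$, except that at $r=q$ it pays 0 and leads to state 1.

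Suppose $\gamma(\theta,h)\ge1-\delta$ with $\delta\le1/2$. Put $H=\mathrm{sp}(h)$, $b_r=h(1)-h(r)$ and $b_{q+1}=1$. Against cheating, the inspection probabilities must satisfy $x_r\ge1/(2H)$. Against compliance they must satisfy $x_rb_{r+1}\le b_r+\delta$. Since $b_1=0$, this gives $1\le\delta\sum_{r=1}^q(2H)^r$.

Conversely, for $H\ge1$ take $x_r=1/H$, $h(\top)=h(1)+H$, and $b_r=H^{r-q-1}$ for $r\ge2$. This achieves $\delta=H^{-q}$ with span at most $H+1$. So the game has constant value 1, and $\alpha=1/(q+1)$. By (2.7), the stopped and ordinary losses agree here.

## 3 Preliminaries: Biased Least Squares on Semialgebraic Sets

The function $v$ is not even continuous on $\Omega$. In this section we cut $\Omega$ into pieces on which a value-biased estimator is nevertheless stable. The first lemma is a weak form of Puiseux's theorem with parameters [15], for which we give a direct proof.

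**Lemma 3.1** *Let $U\subset\mathbb R^e$ be open and let $f:U\times[1,\infty)\to\mathbb R$ be semialgebraic, with $f(z,m)$ bounded as $m\to\infty$ for each $z$. Call $z$ good if there are a neighborhood of $z$ and a number $\kappa$ such that, for all $m\ge\kappa$, $f(\cdot,m)$ is bounded by $\kappa$ and $\kappa$-Lipschitz on that neighborhood. Then the good points form a dense open semialgebraic subset of $U$.*

**Proof:** Only density needs proof. Let $V\subset U$ be an open box. By (S3), (S4) and Fubini's theorem, for almost every $z\in V$ there is an integer $q$ with the following property: for all $m\ge q$, $|f(z,m)|\le q$ and $f$ is $C^1$ near $(z,m)$. For each $q$ this property defines a semialgebraic set. One of these sets has positive measure, and so contains an open box $V'\subset V$.

By (S2), $f(\cdot,m)$ has a bounded number of monotone pieces on any coordinate line. Hence $\int_{V'}|\partial_lf(z,m)|\,dz$ is bounded over $m\ge q$, for each coordinate $l$. The limit of $|\partial_lf(z,m)|$ as $m\to\infty$ exists in $[0,\infty]$ by (S2), and it is finite almost everywhere by Fatou's lemma. Repeating the argument of the first paragraph gives an open box in $V'$ on which all these derivatives are bounded, uniformly in large $m$. Its points are good. □

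We attach the value to the parameter as an extra coordinate:
$$\tilde\theta=(v(\theta),\theta)\in\mathbb R^{1+d},\qquad \tilde M=\{\tilde\theta:\theta\in M\}.$$
The coordinates are numbered $0,\dots,d$, so coordinate 0 is the value.

A *stratum* is a semialgebraic set $M\subset\Omega$ on which $\alpha$ is constant, such that $\tilde M$ is a $C^2$ submanifold and its projection onto every set of coordinates has constant rank. Write $\mathrm{Tan}(u)$ for the tangent space of $\tilde M$ at $u$.

**Definition.** Let $\kappa\ge1$. A point $\theta^\circ$ of a stratum $M$ with exponent $\alpha$ is *$\kappa$-regular* if the set $N=\{u\in\tilde M:|u-\tilde\theta^\circ|\le1/\kappa\}$ has the following three properties.

**(R1)** $N$ is compact.

**(R2)** For $\tilde\theta,\tilde\theta'\in N$ and $m\ge\kappa$,
$$\ell_m(\theta)\le\kappa m^\alpha,\qquad|h(\theta,m)-h(\theta',m)|\le\kappa m^\alpha|\tilde\theta-\tilde\theta'|.$$

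**(R3)** Let $u,u'\in N$ with $\Delta=|u-u'|>0$. Then there are $c\in\mathrm{Tan}(u)$ and $c'\in\mathrm{Tan}(u')$ with $c_0=c_0'$ and with a common support $Q\not\subset\{0\}$. For each $l\in Q$, the numbers $c_l$, $c'_l$ and $u'_l-u_l$ have the same sign, and
$$|u'_l-u_l|\ge\Delta/\kappa,\qquad|c'_l-c_l|\le\kappa\Delta|c_l|.$$

Regularity is a semialgebraic property of $(\theta^\circ,\kappa)$, and it is preserved when $\kappa$ increases.

**Lemma 3.2** *$\Omega$ has a finite partition into strata such that every point is $\kappa$-regular for some $\kappa$.*

**Proof:** Partition $\Omega$ by the value of $\alpha$, and then into cells on which $v$ is $C^2$. A one-point cell is a stratum, and its point is regular by Lemma 2.1(ii).

For a cell $M$ of dimension $e\ge1$, the set $\tilde M$ has a $C^2$ parametrization $\psi:U\to\mathbb R^{1+d}$ by $e$ of the coordinates of $\theta$. Apply Lemma 3.1 to $m^{-\alpha}\ell_m$ and to each component of $m^{-\alpha}h(\cdot,m)$. These are bounded in $m$, since $0\le h(\theta,m)\le\ell_m(\theta)$.

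Divide the points that are good for all these functions according to which $e\times e$ minors of $D\psi$ vanish, and keep the interior of each part. On each such open set, every set of rows of $D\psi$ has constant rank, so we obtain a stratum. The remainder of the cell has smaller dimension by (S4), and we treat it in the same way. The process terminates.

Fix $\theta^\circ$ in a stratum of positive dimension. Property (R1) holds for large $\kappa$, since $\tilde M$ is a continuous graph over an open set. Property (R2) holds for large $\kappa$ by construction. It remains to verify (R3).

Call a nonzero vector of a subspace *elementary* if its support is minimal. By the rank condition, the dimension of $\{c\in\mathrm{Tan}(u):\mathrm{supp}\,c\subset Q\}$ does not depend on $u$. So the minimal supports are the same at all points of the stratum. For each of them the corresponding subspace is a line, which is a $C^1$ function of $u$. Consequently there is a constant $\kappa_0$ such that, on a small neighborhood of $\tilde\theta^\circ$:

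- every ratio of two nonzero entries of an elementary vector is at most $\kappa_0$ in absolute value, and is $\kappa_0$-Lipschitz in $u$;
- for any $u,u'$ there is $z\in\mathrm{Tan}(u)$ with $|z-(u'-u)|\le\kappa_0\Delta^2$.

By the conformal decomposition theorem [17], $z$ is a sum of at most $d+1$ elementary vectors, whose nonzero entries have the signs of the corresponding entries of $z$. Let $c$ be the largest of them and $Q$ its support. For $l\in Q$,
$$|z_l|\ge|c_l|\ge\frac{|z|}{(d+1)\kappa_0}.$$
If the neighborhood is small enough, $u'_l-u_l$ therefore has the sign of $c_l$, and its size is at least $\Delta/(4(d+1)\kappa_0)$. We have $Q\ne\{0\}$, because $\tilde M$ is parametrized by coordinates of $\theta$.

Choose $l^*\in Q$, taking $l^*=0$ if $0\in Q$. Let $c'$ be the elementary vector at $u'$ with support $Q$ and $c'_{l^*}=c_{l^*}$. Then $c_0'=c_0$ and $|c'_l-c_l|\le\kappa_0^2\Delta|c_l|$. For small $\Delta$ this also gives the required signs. Hence (R3) holds for large $\kappa$. □

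This partition is fixed from now on. The next lemma takes the place of the finiteness of the parameter set in [18]. It converts approximate agreement with the true parameter into exact agreement.

**Lemma 3.3** *For each $\theta_0\in\Omega$ there are $q\ge1$ and $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$ and $D\subset K$, and let $\theta$ be a $(1/\eta)$-regular point with*
$$|\theta(k)-\theta_0(k)|\le\eta^q\quad(k\in D),\qquad v(\theta)\ge v(\theta_0)-\eta^q.$$
*Then the stratum of $\theta$ contains a point $\theta'$ with $|\tilde\theta'-\tilde\theta|\le\eta$ and*
$$\theta'(k)=\theta_0(k)\quad(k\in D),\qquad v(\theta')\ge v(\theta_0).\tag{3.1}$$

**Proof:** It suffices to treat one stratum $M$ and one set $D$. Let $\zeta(\eta)$ be the supremum of those $\zeta\in[0,1]$ for which the assertion holds with $\zeta$ in place of $\eta^q$.

Suppose $\zeta(\eta)=0$. Take counterexamples $\theta^n$ with tolerances tending to zero, such that $\tilde\theta^n$ converges. A tail of this sequence lies within distance $\eta$ of one of its members. By (R1), the limit is $\tilde\theta'$ for some $\theta'\in M$. This point satisfies (3.1), and $|\tilde\theta'-\tilde\theta^n|\le\eta$ for large $n$, which is a contradiction.

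Thus $\zeta$ is a positive semialgebraic function. By (S2) it exceeds some power $\eta^q$ near 0. □

For a $\kappa$-regular point $\theta^\circ\in M$ put
$$\rho=\frac1{6\kappa^2},\qquad B(\theta^\circ,\kappa)=\{\theta\in M:|\tilde\theta-\tilde\theta^\circ|\le\rho\}.\tag{3.2}$$
This set is compact, and $v$ is continuous on it. We now come to the main result of this section. The essential point is that its constants do not involve the weights.

**Lemma 3.4** *Let $w_1,\dots,w_d>0$, and define*
$$F_{\beta,y}(\theta)=\beta v(\theta)-\tfrac12\sum_{l=1}^dw_l(\tilde\theta_l-y_l)^2.$$
*Let $y,y'\in\mathbb R^d$ be within distance $2\rho$ of $\theta^\circ$ in the maximum norm. Let $\theta$ and $\theta'$ maximize $F_{\beta,y}$ and $F_{\beta',y'}$, respectively, over $B(\theta^\circ,\kappa)$.*

*(i) If $\beta=\beta'$, then $|\tilde\theta'-\tilde\theta|\le2\kappa|y'-y|$.*

*(ii) If $y=y'$ and $\beta<\beta'$, then $|\tilde\theta'-\tilde\theta|\le\kappa\,(v(\theta')-v(\theta))$.*

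**Proof:** Put $u=\tilde\theta$ and $u'=\tilde\theta'$, and assume $\Delta=|u-u'|>0$. Take $c,c',Q$ from (R3).

By the constant rank theorem, there is a curve in $\tilde M$ that leaves $u$ with velocity $c$ and keeps all coordinates outside $Q$ fixed. Each coordinate in $Q$ initially moves towards $u'_l$, so the curve stays feasible for a short time. The same holds at $u'$ with velocity $-c'$. Optimality therefore gives
$$\beta c_0-\sum_{l\ge1}w_l(u_l-y_l)c_l\ \le\ 0\ \le\ \beta'c'_0-\sum_{l\ge1}w_l(u'_l-y'_l)c'_l.$$
Hence
$$\sum_{l\in Q\setminus\{0\}}w_l\big[(u'_l-u_l)c_l+(y_l-y'_l)c_l+(u'_l-y'_l)(c'_l-c_l)\big]\le(\beta'-\beta)c_0.\tag{3.3}$$
Since $|u'_l-y'_l|\le3\rho$, each bracket is at least
$$|c_l|\Big(\frac\Delta\kappa-|y-y'|-3\rho\kappa\Delta\Big)=|c_l|\Big(\frac\Delta{2\kappa}-|y-y'|\Big).$$
The sum in (3.3) is nonempty, so (i) follows.

In case (ii) the left side of (3.3) is positive, so $c_0>0$. Thus $0\in Q$, and (R3) gives $u'_0-u_0\ge\Delta/\kappa$. □

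## 4 Certainty Equivalence with a Loss-Biased Estimator

Fix a sequence $\omega_n\to\infty$. By lowering it and altering finitely many terms, we may assume that it is nondecreasing and that $1\le\omega_n\le n$. Put $P_n=\omega_n\log n$, and define
$$\epsilon_t^{-1}=1+\log\omega_t,\qquad\delta_t^{-1}=1+\log\epsilon_t^{-1},\qquad\kappa_t=\lceil1+\log\delta_t^{-1}\rceil.\tag{4.1}$$
The sequences $\omega_t,\epsilon_t^{-1},\delta_t^{-1},\kappa_t$ are nondecreasing and unbounded. Each eventually exceeds every fixed power of the next, and $\kappa_t\le t$.

**Strategy $\bar\sigma$:** Time is divided into *epochs*, the first beginning at stage 1. Consider an epoch that begins at stage $t$. Write $\epsilon,\delta,\kappa$ for the values in (4.1), and put $\rho=1/(6\kappa^2)$.

*Step 1 (data).* Let $N_k$ be the number of earlier plays of the triple $k$, and $\hat\theta(k)$ the empirical law of their outcomes. Put
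$$D=\{k:N_k\ge2\epsilon^{-2}\log(t+1)\}.$$
For $k\in D$, call $\lfloor\log_2N_k\rfloor$ the *level* of $k$. Let $\nu_k$ be the number of epochs so far, including this one, that began with $k\in D$ at this level. Put
$$n_k=\lceil N_k/\sqrt{\nu_k}\,\rceil\quad(k\in D),\qquad n_k=1\quad(k\notin D).$$
The epoch ends as soon as it has lasted $t$ stages, or some triple $k$ has been played $n_k$ times within it.

*Step 2 (reference parameter).* Consider the $\kappa$-regular points $\theta$ with $|\theta(k)-\hat\theta(k)|\le\epsilon$ for all $k\in D$. If there are none, play arbitrarily during the epoch. Otherwise choose one, $\theta^\circ$, that maximizes
$$v(\theta)-\delta\,\alpha(\theta)\tag{4.2}$$
among them to within $\epsilon$. Put $\alpha^\circ=\alpha(\theta^\circ)$ and $B=B(\theta^\circ,\kappa)$. Let $y(k)=\hat\theta(k)$ for $k\in D$, and $y(k)=\theta^\circ(k)$ otherwise.

*Step 3 (blocks).* If $\alpha^\circ=0$, the epoch is one block of nominal length $m=t$. Otherwise it is divided into blocks of nominal lengths $m=\kappa,2\kappa,4\kappa,\dots$. The end of the epoch cuts the current block short. In a block of nominal length $m$, put
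$$H=2\kappa m^{\alpha^\circ},\qquad R(\theta)=\frac H{2\rho}\sum_kn_k\|\theta(k)-y(k)\|^2.$$

*Step 4 (estimation and control).* Number the stages of the block $r=1,2,\dots$. At stage $r$ compute the *loss-biased estimator*
$$\bar\theta_r\in\arg\max_{\theta\in B}\Big\{v(\theta)+\sum_{r'<r}d_{r'}(\theta)-R(\theta)\Big\},\tag{4.3}$$
and play $x^*(\bar\theta_r,m,s_r)$. After the stage, put $h_r=h(\bar\theta_r,m)$, $g_r=g_{h_r}$ and
$$d_r(\theta)=v(\theta)-\langle\theta(k_r),g_r\rangle.\tag{4.4}$$

We can now state the main result.

**Theorem 4.1** *Let $\theta_0\in\Omega$ and $\alpha=\alpha(\theta_0)$. There is a constant $C$ such that, for all $n\ge2$, all $s$ and $\tau$, and every duration $T\le n$,*
$$E^{\bar\sigma,\tau}_{\theta_0,s}\sum_{t=1}^T(v(\theta_0)-a_t)\le C\big(P_n+P_n^{1-\alpha}(ET)^\alpha\big).\tag{4.5}$$
*In particular,*
$$\bar L^{\bar\sigma}_n(\theta_0)=O\big(n^\alpha(\omega_n\log n)^{1-\alpha}\big).\tag{4.6}$$

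By Lemma 2.1, a positive exponent $\alpha$ in (4.6) cannot be lowered, even by a player who knows both $\theta_0$ and $n$. The proof of the theorem is given in the next section.

**Corollary 4.1** *If $\theta_0$ has constant value and $\Psi_{\theta_0}h\ge h+v(\theta_0)$ has a solution, then $L_n^{\bar\sigma}(\theta_0,s)=O(\omega_n\log n)$ for every $s$.*

The hypothesis holds for all matrix games, with $h=0$. It holds for all episodic Markov games, by backward induction, and for all games of finite diameter [23]. On the class of games in the corollary, the attainable rates are exactly those stated there.

**Proposition 4.1** *Let $|S|=|\mathcal I|=2$, $|\mathcal J|=1$ and $\mathcal A=\{0,1\}$. Let $f_n>0$, and suppose that one strategy $\sigma$ has $L^\sigma_n(\theta,s)=O(f_n)$ for all $s$ and all $\theta$ as in Corollary 4.1. Then $f_n/\log n\to\infty$.*

**Proof:** Call the states $s$ and $\top$, the latter being absorbing. At $s$, action 1 has mean reward $1/2$ and keeps the state. Action 2 pays 0 and leads to $\top$ with probability $\eta$. In the game $\theta^\eta$ with $\eta>0$, the state $\top$ pays 1. In $\theta^0$ it has mean reward $1/2$. All these games satisfy the hypothesis: take $h=0$ for $\theta^0$, and $h(\top)-h(s)=1/\eta$ otherwise.

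Let $N$ count the plays of action 2 in $n$ stages, so that $L_n^\sigma(\theta^0,s)=E_{\theta^0}N/2$. By Jensen's inequality,
$$L^\sigma_n(\theta^\eta,s)\ge\frac n2P_{\theta^\eta}\{s_{n+1}=s\}=\frac n2E_{\theta^0}(1-\eta)^N\ge\frac n2(1-\eta)^{2L_n^\sigma(\theta^0,s)}.$$
Suppose $f_n=O(\log n)$ along a subsequence. For small $\eta$, the right side is then at least $\sqrt n/2$ along that subsequence, which is a contradiction. □

A related obstruction for non-communicating decision processes appears in [6].

**Discussion:** When there is a single state, $d_r(\theta)$ is the one-stage loss that player 1 would have expected if $\theta$ were true. The term $R$ plays the part of a negative log-likelihood. Thus (4.3) favors the plausible parameters under which he has done worst. If player 2 keeps using one column, the estimated rewards in that column are pushed down, and the optimal action of the estimated game shifts to defend against it. Keeping only the term $v(\theta)$ in (4.4) would give a bias of the kind used in [12], which has no such reaction.

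Step 2 has a different purpose. It is optimistic about triples that have rarely been played. Among models of nearly equal value, it prefers those that are cheaper to play.

## 5 Proof of Theorem 4.1

Fix $\theta_0$, $s$, $\tau$, $n$ and $T$. The letter $C$ denotes constants that do not depend on $s,\tau,n,T$ or on the history. Let $\alpha^*<1$ be the largest value of $\alpha$ on $\Omega$, and put $p=\max\{3,1/(1-\alpha^*)\}$.

Take $q,\eta_0$ from Lemma 3.3, and let $\varsigma\in(0,1)$ be smaller than every gap between distinct values of $\alpha$. By (4.1) there is $t_0$ such that, for all $t\ge t_0$, the point $\theta_0$ is $\kappa_t$-regular and
$$\rho\le\eta_0,\qquad2\delta\le\rho^q,\qquad2\epsilon\le\delta^{2q},\qquad\varsigma\delta-\epsilon\ge2\delta^2.\tag{5.1}$$
These inequalities imply $\epsilon\le\delta^2\le\delta\le\rho$.

Call an epoch *good* if it begins at a stage $t\ge t_0$ and $|\hat\theta(k)-\theta_0(k)|\le\epsilon$ for all $k\in D$. This is determined at the start of the epoch. In a good epoch, $\theta_0$ is one of the candidates in Step 2. For every epoch define
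$$Y=\sum_{k\in D}n_k\|\hat\theta(k)-\theta_0(k)\|^2.$$

Consider a block of a good epoch. By (R2) and (2.8),
$$0\le g_r\le H,\qquad\gamma(\bar\theta_r,h_r)\ge v(\bar\theta_r)-H/m.\tag{5.2}$$
We split the loss at stage $r$ as $v(\theta_0)-a_r=\xi_r+\zeta_r$, where
$$\begin{aligned}
\xi_r&=\big[h_r(s_r)+v(\bar\theta_r)-H/m-\langle\bar\theta_r(k_r),g_r\rangle\big]+\big[\langle\theta_0(k_r),g_r\rangle-g_r(a_r,s_{r+1})\big],\\
\zeta_r&=H/m+\big[h_r(s_{r+1})-h_r(s_r)\big]+\big[d_r(\theta_0)-d_r(\bar\theta_r)\big].
\end{aligned}\tag{5.3}$$
Given the history before the stage, the first bracket of $\xi_r$ has nonpositive mean, by (5.2) and the control law. The second bracket has mean zero. It therefore remains to bound the sums of $\zeta_r$, which we do along each history.

**Lemma 5.1** *Consider a block of a good epoch, and let $\theta'\in B$ agree with $\theta_0$ on $D$. Then, over the first $L$ stages of the block,*
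$$\sum_{r=1}^L\zeta_r\le C\kappa^3(1+Y)m^{\alpha^\circ}-L\,(v(\theta')-v(\theta_0)).$$

**Proof:** Give all coordinates of the triple $k$ the weight $w_k=Hn_k/\rho$, and put
$$y^r(k)=y(k)-\frac1{w_k}\sum_{r'<r:\;k_{r'}=k}g_{r'}.$$
Up to an additive constant, the objective in (4.3) is $F_{r,y^r}$. We have $|y^{r+1}-y^r|\le\rho/n_{k_r}$, and each $k$ is played at most $n_k$ times. Since $|y-\theta^\circ|\le\epsilon\le\rho$, all the points $y^1,\dots,y^{L+1}$ lie within $2\rho$ of $\theta^\circ$.

Let $\theta_r^+$ maximize $\sum_{r'\le r}d_{r'}-R$ over $B$. Equivalently, it maximizes $F_{r,y^{r+1}}$. Denote by $u^r$ and $u^{r+}$ the points of $\tilde M$ corresponding to $\bar\theta_r$ and $\theta_r^+$. By Lemma 3.4(i),
$$\sum_{r\le L}|u^{r+}-u^r|\le2\kappa\rho|K|=\frac{|K|}{3\kappa}.\tag{5.4}$$
By Lemma 3.4(ii), and since $v$ varies by at most $2\rho$ on $B$,
$$\sum_{r<L}|u^{r+1}-u^{r+}|\le\kappa\sum_{r<L}\big(v(\bar\theta_{r+1})-v(\theta^+_r)\big)\le\kappa\Big(2\rho+\frac{|K|}{3\kappa}\Big).$$
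Adding these bounds gives $\sum_{r<L}|u^{r+1}-u^r|\le|K|$. By (R2), therefore,
$$\sum_{r\le L}\big[h_r(s_{r+1})-h_r(s_r)\big]\le H+\sum_{r<L}|h_{r+1}-h_r|\le(1+|K|)H.\tag{5.5}$$

Next put $\Phi_r=\max_B\{\sum_{r'\le r}d_{r'}-R\}$. Then $\Phi_0\le0$ and $\Phi_r\le\Phi_{r-1}+d_r(\theta_r^+)$. Consequently
$$\sum_{r\le L}d_r(\theta')-R(\theta')\le\Phi_L\le\sum_{r\le L}d_r(\theta^+_r).$$
The function $d_r$ is $(1+|\mathcal Z|H)$-Lipschitz in $\tilde\theta$. Also $R(\theta')\le3\kappa^2H(Y+2|K|)$. Together with (5.4), this gives
$$\sum_{r\le L}\big[d_r(\theta')-d_r(\bar\theta_r)\big]\le C\kappa^2H(1+Y).\tag{5.6}$$

Finally, a triple outside $D$ is played at most once in the epoch, so
$$\sum_{r\le L}\big[d_r(\theta_0)-d_r(\theta')\big]\le H-L\,(v(\theta')-v(\theta_0)).\tag{5.7}$$
Substitute (5.5)–(5.7) in (5.3), and use $L\le m$ and $H=2\kappa m^{\alpha^\circ}$. □

**Lemma 5.2** *There is a constant $C_0\ge1$ with the following property. For a good epoch that begins by stage $n$, put $G=C_0\kappa_n^4\delta_n^{-2}(1+Y)$. Then the sum of the $\zeta_r$ over the first $L\ge1$ stages of the epoch is at most*
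$$G\,L^{\alpha(\theta_0)}+G^p.$$

**Proof:** If $\alpha^\circ=0$ there is one block. Otherwise, the nominal lengths of the blocks involved form a geometric progression whose last term is at most $L+\kappa\le2\kappa L$. In both cases $\sum m^{\alpha^\circ}\le C\kappa L^{\alpha^\circ}$. By Lemma 5.1, the sum in question is at most
$$C_0\kappa^4(1+Y)L^{\alpha^\circ}-L\,(v(\theta')-v(\theta_0)),\tag{5.8}$$
for any $\theta'\in B$ that agrees with $\theta_0$ on $D$. Since $\theta_0$ is a candidate in Step 2,
$$|\theta^\circ(k)-\theta_0(k)|\le2\epsilon\quad(k\in D),\qquad v(\theta^\circ)\ge v(\theta_0)+\delta(\alpha^\circ-\alpha(\theta_0))-\epsilon.$$

Suppose first that $\alpha^\circ\le\alpha(\theta_0)$. Then $v(\theta^\circ)\ge v(\theta_0)-2\delta$. By (5.1), Lemma 3.3 applies to $\theta^\circ$ with $\eta=\rho$. It supplies an admissible $\theta'$ with $v(\theta')\ge v(\theta_0)$, and (5.8) is then at most $GL^{\alpha(\theta_0)}$.

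Suppose next that $\alpha^\circ>\alpha(\theta_0)$. Then $v(\theta^\circ)\ge v(\theta_0)+2\delta^2$. Now apply Lemma 3.3 with $\eta=\delta^2$. It supplies an admissible $\theta'$ with
$$v(\theta')\ge v(\theta^\circ)-\delta^2\ge v(\theta_0)+\delta^2.$$
So (5.8) is at most $\delta^2(GL^{\alpha^\circ}-L)$. This is positive only if $L<G^{1/(1-\alpha^\circ)}$, and in that case it is at most $G^{1/(1-\alpha^\circ)}\le G^p$. □

For the remaining estimates, realize the successive outcomes of each triple $k$ as an i.i.d. sequence with law $\theta_0(k)$, drawn before play begins. Let $\hat\theta_N(k)$ be the empirical law of its first $N$ terms.

**Lemma 5.3**

*(i) The expected total number of stages in epochs that are not good is at most $C$.*

*(ii) The number $\mathcal N$ of epochs that begin by stage $n$ is at most $C\epsilon_n^{-2}\log n$.*

*(iii) Summing over these epochs, $E\sum(1+Y)^p\le C\epsilon_n^{-2}\log n$.*

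**Proof:** (i) The epochs that begin before $t_0$ cover at most $2t_0$ stages. By Hoeffding's inequality and a union bound over coordinates and sample sizes, an epoch that is not good begins at a given stage $t\ge t_0$ with probability at most $2dt(t+1)^{-4}$. It lasts at most $t$ stages, and the resulting series converges.

(ii) We count all but the last epoch according to the reason for which they end. At most $\log_2n$ end by reaching their maximal length, since each of these doubles the time. At most $C\epsilon_n^{-2}\log n$ end with a triple outside $D$, by the definition of $D$.

Let $\mathcal N_{k,b}$ be the number of epochs, among the $\mathcal N$, that begin with $k\in D$ at level $b$. If $k$ ends such an epoch, then $N_k$ grows by at least $2^b/\sqrt{\mathcal N_{k,b}}$. This can happen at most $2\sqrt{\mathcal N_{k,b}}$ times. Since $\sum_b\mathcal N_{k,b}\le\mathcal N$ and $b\le\log_2n$, the Cauchy–Schwarz inequality gives
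$$\mathcal N\le C\epsilon_n^{-2}\log n+C\sqrt{\mathcal N\log n},$$
which implies (ii).

(iii) Put
$$Y_{k,b}=\max_{2^b\le N<2^{b+1}}N\|\hat\theta_N(k)-\theta_0(k)\|^2.$$
The maximal form of Hoeffding's inequality gives $P\{Y_{k,b}>z\}\le2|\mathcal Z|e^{-z/|\mathcal Z|}$. Hence $EY_{k,b}^p\le C$. In an epoch where each $k\in D$ has level $b_k$,
$$Y\le2|K|+\sum_{k\in D}Y_{k,b_k}/\sqrt{\nu_k}.$$
For a given triple and level, each value of $\nu_k$ occurs at most once. Therefore
$$\sum(1+Y)^p\le C\mathcal N+C\sum_k\ \sum_{b\le\log_2n}Y_{k,b}^p\ \sum_{\nu\ge1}\nu^{-p/2}.$$
Since $p\ge3$, the last series converges. Taking expectations proves (iii). □

We can now complete the proof of Theorem 4.1. Let $W=\sum G^p$, summed over the good epochs that begin by stage $n$. By Lemma 5.3(iii) and (4.1),
$$EW\le C\kappa_n^{4p}\delta_n^{-2p}\epsilon_n^{-2}\log n\le CP_n.\tag{5.9}$$

The loss at any stage is at most 1, so the epochs that are not good contribute at most $C$ to (4.5). The event that a stage belongs to a good epoch and is not later than $T$ is determined before that stage. Hence the terms $\xi_r$ make a nonpositive contribution in expectation.

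Let $L_e$ be the number of stages of the good epoch $e$ that are played by time $T$, and write $\alpha=\alpha(\theta_0)$. Since $G_e\ge1$ and $p\ge1/(1-\alpha)$, Lemma 5.2 and Hölder's inequality bound the total of the $\zeta_r$ by
$$W+\sum_{e:\,L_e\ge1}G_eL_e^\alpha\le W+W^{1-\alpha}T^\alpha.$$
By Hölder's inequality again, its expectation is at most $EW+(EW)^{1-\alpha}(ET)^\alpha$. With (5.9), this proves (4.5). The bound (4.6) follows when $P_n\le n$, and it is trivial otherwise. □

## 6 Games with State-Dependent Value

When $v_\theta(s)$ depends on $s$, Theorem 4.1 secures only the smallest of these values. In this section we determine when the value of the initial state can be secured.

Player 1 is now told that the parameter lies in a nonempty semialgebraic set $\Theta\subset\Omega$, for example a finite set. The following is imposed throughout the section.

**Assumption 6.1** For each $k$, the support of $\theta(k)$ is the same for all $\theta\in\Theta$.

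For $f\in\mathbb R^S$, let $\Delta_\theta f(s,x,j)$ be the expected one-stage increment of $f(s_t)$ under $\theta$, when $x$ and $j$ are played at $s$. Define the sets of *safe* actions
$$X(s)=\{x\in\mathcal P(\mathcal I):\ \Delta_\theta v_\theta(s,x,j)\ge0\ \text{ for all }j\in\mathcal J,\ \theta\in\Theta\}.\tag{6.1}$$
These sets are compact and convex. They are semialgebraic, because $v_\theta$ is the limit of the solutions of Shapley's equation. In this section $\Psi_\theta$ is the operator (2.2) with these sets, while $v_\theta$ remains the value of the unconstrained game.

**Condition $\mathbf C_{\rm safe}$:** Each $X(s)$ is nonempty, and for every $\theta\in\Theta$ and $\varepsilon>0$ there is $h\in\mathbb R^S$ with
$$\Psi_\theta h\ge h+v_\theta-\varepsilon.\tag{6.2}$$

Under safe play $v_\theta(s_t)$ is a submartingale. Hence (6.2) gives a safe stationary strategy that earns at least $n(v_\theta(s)-\varepsilon)-\mathrm{sp}(h)$ in $n$ stages. In view of (2.5), the condition says precisely that confining an informed player to safe actions does not lower the limit value.

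**Theorem 6.1** *The following are equivalent.*

*(i) Some strategy $\sigma$ has $\limsup_nL_n^\sigma(\theta,s)/n\le0$ for all $\theta\in\Theta$ and all $s$.*

*(ii) Condition $\mathrm C_{\rm safe}$ holds.*

*(iii) There are a strategy $\sigma$ and $\beta<1$ with $L_n^\sigma(\theta,s)=O(n^\beta)$ for all $\theta\in\Theta$ and all $s$.*

*Moreover, given $\omega_n\to\infty$, the strategy in (iii) can be chosen to have loss $O(\omega_n\log n)$ at every $\theta$ for which (6.2) is solvable with $\varepsilon=0$.*

Two states belong to the same *class* if they have equal values under every $\theta\in\Theta$. The proof rests on the fact that safe play changes class only rarely.

**Lemma 6.1** *For each $\theta\in\Theta$ there is $\phi\in\mathbb R^S$ such that, for all $s$, $x\in X(s)$ and $j$, the increment $\Delta_\theta\phi(s,x,j)$ is at least the probability under $\theta$ of leaving the class of $s$.*

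**Proof:** Fix $\theta'\in\Theta$, and let $b>0$ be smaller than every gap between distinct values of $v_{\theta'}$. Since $x$ is safe, under $\theta'$ the probability that $v_{\theta'}$ rises is at least $b$ times the probability that it falls. By Assumption 6.1, the corresponding probabilities under $\theta$ satisfy $\pi_+\ge b'\pi_-$, for some $b'>0$ independent of $s,x,j$.

Choose $\mu$ with $e^{\mu b}\ge2+2/b'$, and put $f=e^{\mu v_{\theta'}}\ge1$. Then
$$\Delta_\theta f(s,x,j)\ge f(s)\big[(e^{\mu b}-1)\pi_+-\pi_-\big]\ge\pi_++\pi_-.$$
Let $\phi$ be the sum of these functions over finitely many $\theta'$ that together separate the classes. □

**Proof of Theorem 6.1:** Clearly (iii) implies (i).

*(ii) implies (iii) and the final assertion.* We may assume $\omega_n=O(\log n)$. For each class $S'$, form an auxiliary game on $S'\cup\{\top\}$. In it player 1 is confined to safe actions, and every transition out of $S'$ leads to the absorbing state $\top$, which pays 1. Whenever play enters a class, player 1 starts afresh the strategy $\bar\sigma$ for the corresponding auxiliary game.

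Fix $\theta\in\Theta$. Let $v'$ and $\alpha'$ be the quantity (2.3) and the exponent of the auxiliary game. Restrict a solution of (6.2) to $S'$, and set $h(\top)=\max_Sh$. Letting $\varepsilon\to0$ shows that $v'\ge v_\theta(S')$.

Let $T$ be the length of a sojourn in $S'$, truncated at stage $n$. Conditionally on the history at its start, (4.5) gives
$$E\sum_{t=1}^T(v_\theta(S')-a_t)\le C\big(P_n+P_n^{1-\alpha'}(ET)^{\alpha'}\big)-(v'-v_\theta(S'))\,ET.\tag{6.3}$$
By Lemma 6.1, the expected number of sojourns is at most $1+\mathrm{sp}(\phi)$. Since play is safe, $Ev_\theta(s_t)\ge v_\theta(s_1)$ for all $t$. So $L_n^\sigma(\theta,s)$ is at most $1+\mathrm{sp}(\phi)$ times the largest possible value of the right side of (6.3). Only finitely many exponents $\alpha'$ occur, and any $\beta<1$ exceeding them all gives (iii).

Suppose now that (6.2) is solvable with $\varepsilon=0$. If $v'=v_\theta(S')$, then the supremum defining $v'$ is attained, so $\alpha'=0$. If $v'>v_\theta(S')$, then maximizing over $ET$ shows that the right side of (6.3) is $O(P_n)$. In both cases the loss is $O(P_n)$.

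*(i) implies (ii).* This part adapts an argument of Flesch, Thuijsman and Vrieze [5] for a single known game. Player 2 may switch to optimal play after any fixed stage $t$. Letting $n\to\infty$ in (i) therefore gives
$$E^{\sigma,\tau}_{\theta,s}v_\theta(s_{t+1})\ge v_\theta(s)\qquad\text{for all }\theta\in\Theta,\ s,\ \tau,\ t.\tag{6.4}$$
The case $t=1$ shows that each $X(s)$ is nonempty. Put
$$\mathcal J^*(s)=\{j:\ \Delta_\theta v_\theta(s,x,j)=0\ \text{ for all }x\in X(s),\ \theta\in\Theta\}.$$
Call a history *tight* if it can occur under $\sigma$ and all of player 2's actions in it belong to the sets $\mathcal J^*$. By Assumption 6.1, this notion does not depend on $\theta$.

We claim that $\sigma$ plays safely at every tight history. Otherwise take a shortest counterexample, at which the action of $\sigma$ violates (6.1) for some $\theta$ and $j$. Let player 2 follow that history as long as the play does, and choose $j$ at its end. Everywhere else, let him choose an action with $\Delta_\theta v_\theta\le0$ against the current mixed action. Such an action exists, as is seen by letting $\lambda\to0$ in Shapley's equation. The expected increment of $v_\theta$ is then never positive, and it is negative at a history of positive probability. This contradicts (6.4).

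Fix $\theta$ and $\varepsilon$. Consider the game in which the players are confined to $X(s)$ and $\mathcal J^*(s)$, and in which states with $\mathcal J^*(s)=\emptyset$ are absorbing with reward 1. By the claim, $\sigma$ is admissible in this game. It earns at least $nv_\theta(s)-o(n)$ there, uniformly in $\tau$. By Abel summation, the discounted value of this game is at least $v_\theta-\varepsilon$ for small $\lambda$. So (2.5) provides $h$ and actions $x(s)\in X(s)$ with
$$A_\theta^h(s,x(s),j)\ge h(s)+v_\theta(s)-\varepsilon\qquad(j\in\mathcal J^*(s)).$$
At the price of replacing $\varepsilon$ by $2\varepsilon$, we may take each $x(s)$ in the relative interior of $X(s)$.

Let $j\notin\mathcal J^*(s)$. For some $\theta'\in\Theta$, the affine function $\Delta_{\theta'}v_{\theta'}(s,\cdot,j)$ is nonnegative and not identically zero on $X(s)$. It is therefore positive at $x(s)$. Thus the pair $(x(s),j)$ leaves the class of $s$ with positive probability under $\theta'$, and hence under $\theta$.

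By Lemma 6.1, $\Delta_\theta\phi(s,x(s),j)$ is positive for these $j$ and nonnegative for all others. For large $\mu$, the function $h+\mu\phi$ consequently satisfies (6.2) with $2\varepsilon$. □

**Corollary 6.1** *Suppose that each state is controlled by one player, the same for all $\theta\in\Theta$. Then either every strategy has $\limsup_nL^\sigma_n(\theta,s)/n>0$ for some $\theta\in\Theta$ and $s$, or, for every $\omega_n\to\infty$, some strategy has loss $O(\omega_n\log n)$ throughout $\Theta$.*

**Proof:** If the first alternative fails, then $\mathrm C_{\rm safe}$ holds. At a state of player 1, no action increases $v_\theta$ in expectation, so $X(s)$ is a face of the simplex. Thus $\Psi_\theta$ is piecewise linear and nonexpansive. By Kohlberg's theorem [11], any such map has vectors $h,\chi$ with $\Psi_\theta(h+m\chi)=h+(m+1)\chi$ for all $m\ge0$. Here $\chi$ is the limit value of the confined game, so $\chi\ge v_\theta$. Hence (6.2) is solvable with $\varepsilon=0$. □

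## 7 Concluding Remarks

We have shown that Certainty Equivalence, with a suitably biased estimator, attains the complete-information exponent of the loss in every finite stochastic game with constant value. For families with known supports and state-dependent value, the only further obstacle to learning is the need to avoid irreversible risks.

Finiteness of the reward set is inessential. A reward $a\in[0,1]$ may be replaced by a coin toss with mean $a$, which leaves the expected loss unchanged. Observation of player 2's actions is essential: without it, a loss of order $\sqrt n$ is unavoidable already on a finite family of $2\times2$ games ([7]; see [24]).

The results are asymptotic. The constant in Theorem 4.1 is not uniform in $\theta_0$ and can be extremely large, and the strategy relies on a semialgebraic partition for which we have no efficient construction.

Two questions remain for $\alpha>0$. We have not shown that the factor $(\log n)^{1-\alpha}$ is necessary. Also, Lemma 2.1 concerns the stopped loss. By (2.7) its lower bound carries over to the ordinary loss when $V_n\le nv+o(n^\alpha)$, but in other games the ordinary loss might admit a smaller exponent.
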